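\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newenvironment{cor}[1]{\par\medskip\noindent{\bf Corollary to theorem #1.}\itshape}{\par\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{{\rm e}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\T}{^{\top}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\col}{\operatorname{col}}

\title{\large\bf NECESSARY AND SUFFICIENT CONDITIONS FOR POSTERIOR PROPRIETY IN EXTREME VALUE REGRESSION}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quotation}
\noindent{\it Abstract:}
Generalized Pareto (GP) and generalized extreme value (GEV) models are often fitted with covariates in the location and the log-scale. We give the regression coefficients a flat prior and the shape parameter $\xi$ an arbitrary prior, and ask when the posterior is proper. For GEV regression with $n$ observations, $p$ location coefficients and $q$ scale coefficients, we identify the designs for which it never is. For every other design and almost every data set, the posterior is proper if and only if $(1+|\xi|)^{p+q-n}$ has a finite prior integral. A uniform prior therefore succeeds precisely when there are more observations than parameters. For GP regression, and for GEV regression with constant scale, we give a necessary and sufficient condition that holds for every data set, ties included.
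\end{quotation}

\section{Introduction}

The standard models for extreme data come from two limit theorems. Excesses of a high threshold are described by the GP$(\sigma,\xi)$ distribution and maxima of long blocks by the GEV$(\mu,\sigma,\xi)$ distribution. Their densities are $\sigma^{-1}g_\xi(z/\sigma)$, for $z>0$, and $\sigma^{-1}f_\xi\{(y-\mu)/\sigma\}$, where
\[
g_\xi(t)=(1+\xi t)^{-(1+1/\xi)},\qquad
f_\xi(t)=(1+\xi t)^{-(1+1/\xi)}\exp\{-(1+\xi t)^{-1/\xi}\}
\]
if $1+\xi t>0$, and both are zero otherwise. The case $\xi=0$ is defined by continuity. Trends and other covariate effects are commonly represented by linear models for $\mu$ and $\log\sigma$, with $\xi$ held constant \citep{DS1990,Coles2001}. A Bayesian analysis without subjective input usually starts from an improper reference prior, and one must then check that the posterior can be normalized.

Most known results concern random samples. \cite{CC2007} proved propriety for the GP distribution under the Jeffreys prior. The closest work to this paper is that of \cite{NA2016}, who studied priors $\pi(\xi)/\sigma$ for samples of distinct values. They showed that an integrable $\pi(\xi)$ is sufficient given one GP or two GEV observations, and that a constant $\pi(\xi)$ is sufficient given three or four, respectively. They also showed that the maximal data information (MDI) priors and the GEV Jeffreys prior always fail. \cite{ZS2021} proved asymptotic normality of the GEV posterior for a class of regularly varying $\pi(\xi)$ on $\xi>-1/2$, which entails propriety in sufficiently large samples. \cite{ZS2023} derived GEV reference priors for different orderings of the parameters and found that some never give a proper posterior. \cite{Moins2023} treated the Poisson process model under Jeffreys and penalized complexity priors. For regression, \cite{RD2014} gave sufficient conditions in a GEV survival model. Their requirements on the prior for $(\sigma,\xi)$ are more restrictive than those known for random samples, and \citet[section 5]{NA2016} conjectured that they could be relaxed.

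We determine the likelihood of $\xi$, after the other parameters have been integrated out, up to constant factors on the whole real line. This settles propriety for all priors on $\xi$ at once. The sufficient conditions of \cite{NA2016} are thereby replaced by necessary and sufficient ones, which allow covariates in both location and scale, and their conjecture is confirmed for almost every data set. For GP regression and constant-scale GEV regression the exceptional data sets are dealt with too. These matter in practice, because rounding produces them.

Section 2 sets out the priors and some notation. Sections 3 and 4 contain the results for the GP and GEV distributions, section 5 discusses them, and all proofs are in the appendix.

\section{Reference priors for extreme value regression}

There are $n$ independent observations with a common shape $\xi$. Observation $i$ has scale $\sigma_i=\exp(w_i\T\gamma)$ and, in the GEV case, location $\mu_i=x_i\T\beta$. The matrices $X$ ($n\times p$) and $W$ ($n\times q$) have rows $x_i\T$ and $w_i\T$. We assume that each has full column rank and a first column of ones. A random sample is the case $p=q=1$. The prior is
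\begin{equation}
\dd\gamma\,\Pi({\rm d}\xi)\quad\mbox{(GP)},\qquad \dd\beta\dd\gamma\,\Pi({\rm d}\xi)\quad\mbox{(GEV)},\label{prior}
\end{equation}
where $\Pi$ is any non-zero $\sigma$-finite Borel measure on $\R$. For a random sample and $\Pi({\rm d}\xi)=\pi(\xi)\dd\xi$, this is the prior $\pi(\xi)/\sigma$.

{\it Uniform and MDI priors.} The uniform prior \citep{Pickands1994} has $\pi(\xi)=1$. The MDI prior for a random sample has $\pi(\xi)=\e^{-\xi}$ in the GP case and $\pi(\xi)=\e^{-\gamma_E\xi}$ in the GEV case, where $\gamma_E$ is Euler's constant. The truncated MDI prior of \cite{NA2016} restricts these functions to $\xi\ge-1$. We keep these names when covariates are present.

{\it Contact sets.} For $A\subset\{1,\ldots,n\}$ let $\rk A$ be the rank of the rows $x_i\T$, $i\in A$. We call $A$ independent if $\rk A=|A|$ and dependent otherwise. An independent set of size $p$ is a basis. A non-empty $A$ is a {\it lower contact set} of $(X,y)$ if, for some $b\in\R^p$,
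\[
x_i\T b=y_i\quad(i\in A),\qquad x_i\T b<y_i\quad(i\notin A).
\]
Reversing the inequality defines an {\it upper contact set}. These are the sets of points at which a hyperplane can touch the data from below or from above. Let
\begin{equation}
a_-=\min\left\{\frac{|A|}{|A|-\rk A}: A \mbox{ is a dependent upper contact set}\right\},\label{aminus}
\end{equation}
with $a_-=\infty$ if there is no such set. Note that $a_->1$. If $a_-<\infty$, let $d$ be the greatest length of a chain $A_1\subsetneq\cdots\subsetneq A_d$ of sets attaining the minimum. If $y$ is outside the column space $\col(X)$, let $k$ be the size of the largest lower contact set. Then $p\le k<n$, and we put
\begin{equation}
a_+=\frac{n-k}{k-p},\qquad\mbox{with } a_+=\infty \mbox{ if } k=p.\label{aplus}
\end{equation}
A dependent set can be fitted exactly only when $y$ lies in a proper subspace of $\R^n$. Hence almost every $y$ has no dependent contact set.

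{\it Orders of magnitude.} We write $F\asymp G$ if $cG\le F\le CG$. Here and below $c$ and $C$ are positive finite constants that may depend on the design and the data, but not on the parameters. For $s\ge0$ define
\[
h(s;\nu,a,d)=\begin{cases}(1+s)^{-\nu},&a=\infty,\\ (a-s)^{-d},&s<a<\infty,\\ \infty,&s\ge a.\end{cases}
\]

\section{Generalized Pareto (GP) distribution}

\subsection{Integrated likelihood}

Let $z_1,\ldots,z_n>0$ be threshold excesses, not necessarily distinct. The normalizing constant of the posterior is $\int M_{GP}\dd\Pi$, where
\[
M_{GP}(\xi)=\int_{\R^q}\prod_{i=1}^n\sigma_i^{-1}g_\xi(z_i/\sigma_i)\dd\gamma .
\]
In this section contact sets, $a_-$ and $d$ refer to the pair $(W,\log z)$ in place of $(X,y)$.

\subsection{Results}

\begin{thm}\label{thGP}
For every design and every data set,
\[
M_{GP}(\xi)\asymp\begin{cases}(1+\xi)^{q-n},&\xi\ge0,\\ h(-\xi;\,n-q,\,a_-,\,d),&\xi<0.\end{cases}
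\]
The prior (\ref{prior}) therefore yields a proper posterior if and only if the right-hand side is $\Pi$-integrable.
\end{thm}

\begin{cor}{\ref{thGP}}
The uniform prior yields a proper posterior if and only if $n\ge q+2$ and no upper contact set is dependent. A finite $\Pi$ carried by $[-1,\infty)$ yields a proper posterior for every data set.
\end{cor}

For a random sample the first condition says that $n\ge3$ and the largest excess occurs once. If the largest excess occurs $j\ge2$ times then $a_-=j/(j-1)$ and $d=1$. Even a normal prior on $\xi$ then gives an improper posterior.

\section{Generalized extreme value (GEV) distribution}

\subsection{Integrated likelihood}

Given block maxima $y=(y_1,\ldots,y_n)\T$, the normalizing constant is $\int M_{GEV}\dd\Pi$, where
\[
M_{GEV}(\xi)=\int_{\R^q}\int_{\R^p}\prod_{i=1}^n\sigma_i^{-1}f_\xi\{(y_i-x_i\T\beta)/\sigma_i\}\dd\beta\dd\gamma .
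\]
Full rank of $X$ and $W$ does not ensure that this is finite, however large $n$ is. Recall that observation $i$ has {\it leverage one} if $x_i$ is not in the span of the other rows of $X$. We call the design $(X,W)$ {\it degenerate} if there is a $\gamma\ne0$ such that
\begin{itemize}
\item[(i)] the vectors $x_i$ with $w_i\T\gamma<0$ are linearly independent, and
\item[(ii)] every observation with $w_i\T\gamma>0$ has leverage one.
\end{itemize}
When no observation has leverage one, this means that the scales of some observations that can always be fitted exactly may be sent to zero while the other scales stay fixed.

If $q=1$ the design is degenerate if and only if $n=p$. If $n\ge p+q$, any $p$ rows of $X$ are linearly independent and any $q$ rows of $W$ are linearly independent, then the design is not degenerate. Indeed, no observation then has leverage one, and $W\gamma$ has at least $p+1$ non-zero entries whenever $\gamma\neq0$.

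\subsection{Results}

\begin{thm}\label{thLS}
If $(X,W)$ is degenerate then $M_{GEV}(\xi)=\infty$ for all $y$ and $\xi$, so no prior (\ref{prior}) yields a proper posterior. Otherwise there is a closed set $\mathcal N\subset\R^n$ of Lebesgue measure zero, depending only on $(X,W)$, such that for $y\notin\mathcal N$
\[
M_{GEV}(\xi)\asymp(1+|\xi|)^{p+q-n},\qquad\xi\in\R .
\]
For such $y$ the posterior is proper if and only if
\begin{equation}
\int_{\R}(1+|\xi|)^{p+q-n}\,\Pi({\rm d}\xi)<\infty.\label{crit}
\end{equation}
\end{thm}

\begin{cor}{\ref{thLS}}
Suppose that $(X,W)$ is not degenerate and $y\notin\mathcal N$. The uniform prior yields a proper posterior if and only if $n\ge p+q+2$. In that case, for $s>0$, the posterior mean of $|\xi|^s$ is finite if and only if $s<n-p-q-1$. If $n\ge p+q$ then every finite $\Pi$ yields a proper posterior.
\end{cor}

The model has $p+q+1$ parameters, so the uniform prior needs exactly one more observation than there are parameters. With linear trends in both location and log-scale, observed at distinct times, it needs six.

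When the scale is constant we can treat every data set.

\begin{thm}\label{thL}
Let $q=1$. If $y\in\col(X)$ then $M_{GEV}(\xi)=\infty$ for all $\xi$. For every other $y$,
\[
M_{GEV}(\xi)\asymp\begin{cases}h(\xi;\,n-p-1,\,a_+,\,1),&\xi\ge0,\\ h(-\xi;\,n-p-1,\,a_-,\,d),&\xi<0,\end{cases}
\]
and the posterior is proper if and only if the right-hand side is $\Pi$-integrable.
\end{thm}

\begin{cor}{\ref{thL}}
Let $q=1$. The uniform prior yields a proper posterior if and only if $n\ge p+3$ and no lower or upper contact set is dependent. The truncated MDI prior does so if and only if $n\ge p+1$ and no lower contact set is dependent.
\end{cor}

For a random sample, the uniform prior thus succeeds if and only if $n\ge4$ and the minimum and maximum each occur once. Other ties are harmless. The truncated MDI prior succeeds if and only if $n\ge2$ and the minimum occurs once.

With covariates it is not enough that the responses are distinct. Take $n\ge4$, $x_i=(1,i)\T$ and $y_i=i+\{\max(i-3,0)\}^2$. The first three points are collinear, so $k=3$ and $a_+=n-3$, and both priors fail. The exponent $d$ can also exceed one. If two groups have separate locations and each attains its maximum exactly twice, then $a_-=2$ and $d=2$.

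\section{Discussion}

For a random sample of distinct values the criteria reduce to integrability of $\pi(\xi)(1+|\xi|)^{1-n}$ in the GP case and, for $n\ge2$, of $\pi(\xi)(1+|\xi|)^{2-n}$ in the GEV case. Together with the growth of the GEV Jeffreys prior established by \cite{NA2016}, this recovers all seven of their theorems, and it shows that their sample sizes of three and four cannot be reduced. Each extra observation contributes only one power of $|\xi|$, which explains why no sample size can offset a prior that grows exponentially.

A censored observation multiplies the likelihood by a probability and so cannot increase the normalizing constant. Our sufficient conditions therefore hold under censoring when they are applied to the uncensored observations. Consider constant-scale GEV regression in which these observations have a design of rank $p$ and no dependent contact set. Any proper prior on $\xi$ may be used if there are at least $p+1$ of them, and the uniform prior may be used if there are at least $p+3$. The priors known to work for random samples thus work for regression, which is a relaxation of the kind conjectured by \cite{NA2016}.

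That exactly fitted observations can destroy a posterior is known for Student-$t$ regression \citep{FS1999}. The threshold $a_+$ is a one-sided counterpart of that phenomenon, with $1/\xi$ in the role of the degrees of freedom. The threshold $a_-$ has a different source, namely the pole of the density at its upper end point when $\xi<-1$.

When $q>1$ we have not determined what happens for GEV data in $\mathcal N$. Necessary conditions under censoring, and models with covariates in $\xi$, are also left open.

\section{Appendix}

Throughout, $\alpha_0=2n+2$ and $\xi_0=1/\alpha_0$. When $|\xi|\ge\xi_0$ we write $\alpha=1/|\xi|\in(0,\alpha_0]$. Constants never depend on $\alpha$. We also use the set
\[
\Omega=\{\gamma:-2<w_i\T\gamma<-1\mbox{ for all }i\},
\]
which is open, and is non-empty because $W$ has an intercept.

\subsection{Bounds for the densities}

\begin{lem}\label{lemdens}
(a) If $|\xi|\le\xi_0$ then $f_\xi(t)\le C(1+|t|)^{-(n+1)}$ for all $t$, and the same bound holds for $g_\xi(t)$, $t\ge0$.
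(b) $M_{GP}$ and $M_{GEV}$ are bounded away from zero on bounded sets of $\xi$.
\end{lem}

\begin{proof}
(a) A point of the support can be written $t=\int_0^v\e^{\xi s}\dd s$ with $v\in\R$. Then
\[
f_\xi(t)=\exp\{-(1+\xi)v-\e^{-v}\}\le C\e^{-|v|/2},\qquad 1+|t|\le\alpha_0\e^{\xi_0|v|},
\]
and $(n+1)\xi_0=1/2$. For $t\ge0$ we have $g_\xi(t)\le\e f_\xi(t)$.

(b) The densities are bounded below on the set $|\xi|\le R$, $|t|\le1/(2R)$. Restrict the integral to a fixed ball of coefficients on which $\gamma_1$ is so large that every standardized observation lies in this range.
\end{proof}

\subsection{Integrals over a polyhedron}

Let $r(b)=y-Xb$, $P=\{b:r_i(b)\ge0\mbox{ for all }i\}$ and $D=1+\sum_i r_i$. Because $X$ has an intercept and rank $p$, the polyhedron $P$ has an interior point and each of its non-empty faces contains a vertex. Its non-empty proper faces correspond, with inclusions reversed, to the lower contact sets $A$. The face corresponding to $A$ has codimension $\rk A$. Define
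\begin{align*}
J^-(\alpha)&=\int_PD^{-n\alpha-\kappa}\prod_{i=1}^nr_i^{\alpha-1}\dd b,&\lambda^-(A)&=\frac{|A|-\rk A}{|A|},\\
J^+(\alpha)&=\int_P(\min_ir_i)^{n\alpha}\prod_{i=1}^nr_i^{-\alpha-1}\dd b,&\lambda^+(A)&=\frac{|A|-\rk A}{n-|A|}.
\end{align*}
For $J^-$ we assume that $\kappa\in\{0,1\}$ and $n+\kappa>p$. For $J^+$ we assume that $y\notin\col(X)$, so that $n>p$ and $|A|<n$. Let $\alpha^\pm$ be the maximum of $\lambda^\pm$ over lower contact sets, and let $d^\pm$ be the greatest length of a strictly increasing chain of maximizers. If $\alpha^\pm=0$ then every lower contact set is a maximizer, so $d^\pm=p$.

\begin{lem}\label{lempoly}
For either sign, $J^\pm(\alpha)=\infty$ if $0<\alpha\le\alpha^\pm$, and $J^\pm(\alpha)\asymp(\alpha-\alpha^\pm)^{-d^\pm}$ for $\alpha^\pm<\alpha\le\alpha_0$. The same is true when $P$ is replaced by a suitable bounded subset that does not depend on $\alpha$.
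\end{lem}

The proof is a sector decomposition, a standard device for singular integrals \citep{Hepp1966}.

\begin{proof}
We first compactify $P$. Let
\[
Q=\Big\{(t,b'):\ t\ge0,\ \rho:=ty-Xb'\ge0,\ t+\sum_i\rho_i=1\Big\}.
\]
This is a $p$-dimensional polytope. The projective map $b\mapsto(1,b)/D$ is a bijection from $P$ to $Q\cap\{t>0\}$. Under it $D=1/t$, $r_i=\rho_i/t$, and ${\rm d}b$ is a constant multiple of $t^{-p-1}$ times volume on $Q$. Up to a constant, $J^-$ and $J^+$ are therefore the integrals over $Q$ of
\begin{equation}
t^{n+\kappa-p-1}\prod_i\rho_i^{\alpha-1}\qquad\mbox{and}\qquad t^{n-p-1}(\min_i\rho_i)^{n\alpha}\prod_i\rho_i^{-\alpha-1}.\label{Qint}
\end{equation}

The barycentric subdivision of $Q$ has one simplex for each flag of faces $G_0\subset\cdots\subset G_p=Q$ with $\dim G_j=j$. If $v_j$ is the barycentre of $G_j$, this simplex is parameterized by
\[
v_0+\sum_{l=1}^ps_l(v_l-v_{l-1}),\qquad s_l=u_0u_1\cdots u_{l-1},\quad u\in(0,1)^p .
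\]
Its volume element is proportional to $\prod_{j=0}^{p-1}u_j^{p-j-1}\dd u_j$. Let $\phi$ be affine, non-negative on $Q$ and not identically zero there, and let $l$ be the first index for which $\phi$ does not vanish on $G_l$. Then $\phi(v_j)=0$ for $j<l$ and $\phi(v_j)>0$ for $j\ge l$. The barycentric weights of $v_l,\ldots,v_p$ sum to $s_l$, where $s_0=1$. Hence, on the simplex,
\begin{equation}
\phi\asymp\prod_{j:\ \phi=0\ {\rm on}\ G_j}u_j.\label{mono}
\end{equation}

For a proper face $G$, let $m=m(G)$ be the number of $\rho_i$ that vanish on $G$. Let $\iota=1$ if $t$ vanishes on $G$, and $\iota=0$ otherwise. The sets of vanishing $\rho_i$ are nested along a flag, so (\ref{mono}) gives $\min_i\rho_i\asymp\prod_{j:m(G_j)\ge1}u_j$. The exponents in (\ref{Qint}) are bounded for $\alpha\le\alpha_0$. The simplex therefore contributes an amount comparable, uniformly in $\alpha$, to
\begin{equation}
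\prod_{j=0}^{p-1}\int_0^1u^{\theta^\pm(G_j)-1}\dd u,\label{flag}
\end{equation}
where
\begin{align*}
\theta^-(G)&=p-\dim G-m+(n+\kappa-p-1)\iota+\alpha m,\\
\theta^+(G)&=p-\dim G-m+(n-p-1)\iota+\alpha(n-m)1_{\{m\ge1\}}.
\end{align*}

Suppose that $\iota=1$. A point of $G$ is then determined by $\rho$, which lies in a simplex with $n-m$ vertices. So $m\le n-1$ and $\dim G\le n-m-1$. It follows that $\theta^\pm(G)\ge\alpha$ if $m\ge1$. If $m=0$ then $\theta^\pm(G)\ge p-\dim G\ge1$. In both cases $\theta^\pm(G)\ge\alpha/\alpha_0$.

Suppose that $\iota=0$. Then $G$ corresponds to a lower contact set $A$, with $m=|A|$ and $p-\dim G=\rk A$, so
\[
\theta^-(G)=|A|\{\alpha-\lambda^-(A)\},\qquad\theta^+(G)=(n-|A|)\{\alpha-\lambda^+(A)\}.
\]

Now let $\alpha>\alpha^\pm$, so that (\ref{flag}) equals $\prod_j1/\theta^\pm(G_j)$. If $\alpha^\pm=0$, each of the $p$ factors is at most $C/\alpha$. If $\alpha^\pm>0$, at most $d^\pm$ factors come from maximizers. Each of these is at most $1/(\alpha-\alpha^\pm)$, and the others are bounded. Summing over flags gives the upper bound.

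For the lower bound, extend a longest chain of maximizers to a flag in which $G_0$ corresponds to a vertex of $P$. Every $\theta^\pm$ is bounded above. So for this flag (\ref{flag}) is at least $c(\alpha-\alpha^\pm)^{-d^\pm}$ when $\alpha>\alpha^\pm$, and is infinite otherwise. As $t>0$ at all of $v_0,\ldots,v_p$, the simplex corresponds to a bounded subset of $P$.
\end{proof}

Replacing $(y,b)$ by $(-y,-b)$ gives the same lemma for $r=Xb-y$ and upper contact sets. In that version $\alpha^-=1/a_-$, and $d^-=d$ if $a_-<\infty$.

\subsection{Proof of theorem \ref{thGP} and its corollary}

\noindent{\bf The range $|\xi|\le\xi_0$.} By lemma \ref{lemdens}(a), the density of $z_i$ is at most $C\exp(-|\log z_i-w_i\T\gamma|)$. The product is integrable because $W$ has rank $q$. With lemma \ref{lemdens}(b) this gives $M_{GP}\asymp1$.

\medskip\noindent{\bf The range $\xi\ge\xi_0$.} Put $v_i=\log(\xi z_i)-w_i\T\gamma$. The density of $z_i$ is
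\[
\alpha z_i^{-1}\e^{v_i}(1+\e^{v_i})^{-1-\alpha}\le C\alpha\exp(-\alpha|v_i|/\alpha_0).
\]
Integrating over $q$ of the $v_i$ that correspond to linearly independent rows of $W$ gives $M_{GP}\le C\alpha^{n-q}$. If $\xi$ is large and $\gamma\in(\log\xi,0,\ldots,0)\T+\xi\Omega$, then $0<v_i<3\xi$ for all $i$, so each density is at least $c\alpha$. This set has volume proportional to $\xi^q$, so $M_{GP}\ge c\alpha^{n-q}$. Lemma \ref{lemdens}(b) gives the lower bound for the remaining $\xi$.

\medskip\noindent{\bf The range $\xi\le-\xi_0$.} Let $b$ be $\gamma$ with $\log|\xi|$ subtracted from its first coordinate, and put $r_i=w_i\T b-\log z_i$. The support constraint is $r_i>0$, and the density of $z_i$ is
\[
\alpha z_i^{-1}\e^{-r_i}(1-\e^{-r_i})^{\alpha-1}\asymp\alpha\,r_i^{\alpha-1}(1+r_i)^{1-\alpha}\e^{-r_i}.
\]
We have $\prod_i(1+r_i)^{1-\alpha}\e^{-r_i}\le D^n\e^{1-D}\le CD^{-n\alpha-1}$, and on bounded sets the first and last expressions are comparable. Lemma \ref{lempoly}, for upper contact sets of $(W,\log z)$ and with $\kappa=1$, gives $M_{GP}\asymp\alpha^nJ^-(\alpha)$. If $a_-=\infty$ this is comparable to $\alpha^{n-q}$. Otherwise it is comparable to $(a_--|\xi|)^{-d}$ for $|\xi|<a_-$, and is infinite for $|\xi|\ge a_-$.

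This proves the theorem. The corollary follows on integrating, since $a_->1$ and $n\ge q$.\qed

\subsection{A uniform form of Sard's theorem}

An {\it exponential sum} is a finite linear combination of functions $\exp(\zeta\T\gamma)$ with $\zeta\in\R^q$. In the variables $t_j=\e^{\gamma_j}$, such a sum is definable in the real field expanded by all real power functions. That structure is o-minimal and polynomially bounded \citep{Miller1994}. Below, ``definable'' refers to it, with parameters allowed. We use four facts. The first three hold in every o-minimal structure on the real field \citep[chapters 3, 6 and 7]{vdD1998}, and the fourth is polynomial boundedness.
\begin{itemize}
\item[(O1)] A definable set has measure zero or has an interior point. A definable map on an open set is $C^1$ on a definable open subset of full measure.
\item[(O2)] The members of a definable family of sets have a uniformly bounded number of connected components.
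\item[(O3)] A point can be chosen definably from each member of a definable family of non-empty sets.
\item[(O4)] If $F:(0,1)\to\R$ is definable, there is an integer $N\ge1$ such that $|F(\epsilon)|\le\epsilon^{-N}$ for $\epsilon<1/N$.
\end{itemize}
The next lemma is a variant, for exponential sums, of the Sard theorem for generalized critical values of \cite{KOS2000}. We need a bound that does not deteriorate as $|\gamma|\to\infty$, so we give a proof.

\begin{lem}\label{lemsard}
Let the components of $\psi:\R^q\to\R^\ell$ be exponential sums. There is a closed set $Z\subset\R^\ell$ of measure zero with the following property. For each $v\notin Z$ there is an $\epsilon>0$ such that, whenever $|\psi(\gamma)-v|<\epsilon$, the derivative $\psi'(\gamma)$ has an $\ell\times\ell$ minor of modulus at least $\epsilon$. If $\ell>q$, this means that no such $\gamma$ exists.
\end{lem}

\begin{proof}
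Let $\omega(\gamma)$ be the minimum of $|a\T\psi'(\gamma)|$ over unit vectors $a\in\R^\ell$. By the Cauchy--Binet formula, the squares of the $\ell\times\ell$ minors sum to at least $\omega^{2\ell}$. It is therefore enough to bound $\omega$ below. The function
\[
\eta(v)=\min\big[1,\ \inf\{\omega(\gamma):\psi(\gamma)=v\}\big],\qquad\inf\emptyset=\infty,
\]
is definable. By (O1) it is continuous on an open set $V$ of full measure. If $\{\eta=0\}$ has measure zero, we may take $Z$ to be the complement of $V\cap\{\eta>0\}$, because $\omega(\gamma)\ge\eta\{\psi(\gamma)\}$.

Suppose instead that $\{\eta=0\}$ contains an open ball $U$. By (O3) there is a definable map $t(v,\epsilon)$ from $U\times(0,1)$ to $(0,\infty)^q$ whose coordinatewise logarithm $\gamma(v,\epsilon)$ satisfies
\begin{equation}
\psi\{\gamma(v,\epsilon)\}=v,\qquad\omega\{\gamma(v,\epsilon)\}<\epsilon.\label{section}
\end{equation}
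By (O4), $U$ is the union over $N=1,2,\ldots$ of the definable sets
\[
\{v\in U:\ \epsilon^N\le t_j(v,\epsilon)\le\epsilon^{-N}\mbox{ for all $j$ and all }\epsilon<1/N\}.
\]
By (O1), one of these contains an open box $U_0$. Thus $|\gamma_j(v,\epsilon)|\le N\log(1/\epsilon)$ for $v\in U_0$ and $\epsilon<1/N$.

The map $t$ is $C^1$ on a definable open set $O\subset U\times(0,1)$ of full measure. On $O$, differentiating (\ref{section}) shows that $\psi'\,\partial\gamma/\partial v$ is the identity matrix. Multiplying on the left by a unit vector $a\T$ with $|a\T\psi'|<\epsilon$ gives
\[
\sum_{j,l}|\partial\gamma_j/\partial v_l|\ge1/\epsilon .
\]
By (O2), a line in the direction $v_l$ meets each of the sets $O\cap\{\pm\partial t_j/\partial v_l>0\}$ in a bounded number of intervals. The function $\gamma_j$ is monotone on each interval, so its variation on the part with $v\in U_0$ is at most $2N\log(1/\epsilon)$. By Fubini's theorem, for almost every $\epsilon<1/N$,
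\[
\frac{{\rm vol}(U_0)}{\epsilon}\le\sum_{j,l}\int_{U_0}\left|\frac{\partial\gamma_j}{\partial v_l}\right|\dd v\le C\log(1/\epsilon),
\]
with $C$ independent of $\epsilon$. This is impossible for small $\epsilon$.
\end{proof}

\subsection{An integral over the location and scale coefficients}

For a basis $S$, let $X_S$ be the corresponding $p\times p$ submatrix of $X$. For $i\notin S$ and $z\in\R^n$ write
\begin{equation}
x_i=\sum_{j\in S}\lambda_{ij}x_j,\qquad(L_Sz)_i=z_i-\sum_{j\in S}\lambda_{ij}z_j.\label{LS}
\end{equation}
Then $L_SX=0$. An index $j\in S$ has leverage one if and only if $\lambda_{ij}=0$ for all $i\notin S$. In the next lemma $X$ has rank $p$ but need not have an intercept.

\begin{lem}\label{lemkey}
Put $\tau_i=\exp(w_i\T\gamma)$, $r_i=y_i-x_i\T\beta+\tau_i$ and $u_i=\log(r_i/\tau_i)$. If $(X,W)$ is not degenerate then, for $y$ outside a closed set of measure zero,
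\[
I(\alpha):=\int_{\{r_1,\ldots,r_n>0\}}\prod_{i=1}^nr_i^{-1}\e^{-\alpha|u_i|}\dd\beta\dd\gamma\le C\alpha^{-(p+q)},\qquad0<\alpha\le\alpha_0 .
\]
\end{lem}

\begin{proof}
{\bf The exceptional set.} For each basis $S$ and each non-empty $K$ disjoint from $S$, apply lemma \ref{lemsard} to $\psi_{S,K}(\gamma)=(L_S\tau)_K$ to obtain a set $Z_{S,K}$. We exclude $y$ if $-(L_Sy)_K\in Z_{S,K}$ for some $S$ and $K$. We also exclude $y$ if some $\beta$ fits a dependent set of observations exactly. The maps $y\mapsto(L_Sy)_K$ are linear and onto, so the excluded set is closed and has measure zero.

Fix any other $y$, and note that $(L_Sr)_K=\psi_{S,K}(\gamma)+(L_Sy)_K$. We can choose $\epsilon\in(0,1)$ so small that
\begin{itemize}
\item[(a)] for every $\beta$, the set $\{i:|y_i-x_i\T\beta|<\epsilon\}$ is independent;
\item[(b)] for every $S$ and $K$, if each $r_j$ that has a non-zero coefficient in $(L_Sr)_K$ lies in $(0,\epsilon)$, then $\psi_{S,K}'(\gamma)$ has a $|K|\times|K|$ minor of modulus at least $\epsilon$.
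\end{itemize}

\noindent{\bf A partition of the domain.} At a given point $(\beta,\gamma)$, scan the indices in increasing order of $r_i$, breaking ties by index. Retain $i$ when $x_i$ is outside the span of the rows already retained. This produces a basis $S$ for which
\begin{equation}
\lambda_{ij}\ne0\quad\mbox{implies}\quad r_j\le r_i.\label{greedy}
\end{equation}
Let $K=\{i\notin S:r_i<\epsilon\}$. If $K$ is non-empty then (b) applies, by (\ref{greedy}). So $|K|\le q$, and there is a set $T\subset\{1,\ldots,q\}$ of size $q-|K|$ such that the minor of $\psi_{S,K}'$ formed by the columns outside $T$ has modulus at least $\epsilon$. If $K$ is empty, let $T=\{1,\ldots,q\}$. The domain thus splits into finitely many measurable pieces on which $(S,K,T)$ is constant. Fix one piece $E$, and define
\[
\Phi(\beta,\gamma)=\big((\log r_i)_{i\in S\cup K},\ \gamma_T\big)\in\R^{p+q},\qquad
B=1+\sum_{i=1}^n|u_i|+\sum_{i\notin S\cup K}|\log r_i| .
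\]
For $i\notin S\cup K$ we have $r_i\ge\epsilon$, so $r_i^{-1}\le\epsilon^{-2}\exp(-|\log r_i|)$. On $E$ the integrand of $I(\alpha)$ is therefore at most
\begin{equation}
C\exp(-\alpha B/\alpha_0)\prod_{i\in S\cup K}r_i^{-1}.\label{integrand}
\end{equation}

\noindent{\bf Proof that $|\Phi|\le CB$ on $E$.} For $i\notin S$ we have $\log r_i\le B$, since $r_i<1$ when $i\in K$. By (\ref{greedy}) the same bound holds for each index in $S$ that does not have leverage one. Since $w_i\T\gamma=\log r_i-u_i$,
\begin{equation}
w_i\T\gamma\le2B\quad\mbox{for all }i\in H,\label{up}
\end{equation}
where $H$ is the set of observations that do not have leverage one.

For a bound in the other direction, consider
\[
A=\{i:r_i<\epsilon,\ \tau_i<\epsilon\}\cup\{j\in S:r_j\ge\epsilon\}.
\]
The first set is independent by (a), because $y_i-x_i\T\beta=r_i-\tau_i$. By (\ref{greedy}), its rows lie in the span of $\{x_j:j\in S,\ r_j<\epsilon\}$. Hence $A$ is independent. Let $i\notin A$. If $r_i<\epsilon$ then $w_i\T\gamma\ge\log\epsilon$. If $r_i\ge\epsilon$ then $i\notin S\cup K$, and so $w_i\T\gamma\ge-B$. Together with (\ref{up}) this gives
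\[
F_A(\gamma):=\sum_{i\in H}\max(w_i\T\gamma,0)+\sum_{i\notin A}\max(-w_i\T\gamma,0)\le CB .
\]
The function $F_A$ is continuous and positively homogeneous. A non-zero root of it would satisfy conditions (i) and (ii) of section 4.1, so it has none, and therefore $F_A(\gamma)\ge c|\gamma|$. There are finitely many possible sets $A$, so $|\gamma|\le CB$ on $E$. Finally, $|\log r_i|\le|u_i|+|w_i\T\gamma|\le CB$ for all $i$, which proves the claim.

\medskip\noindent{\bf Change of variables.} The maps $(r_S,r_K,\gamma_T)$ and $(r_S,(L_Sr)_K,\gamma_T)$ have the same Jacobian determinant with respect to $(\beta,\gamma)$. In the second map only $r_S$ depends on $\beta$. The modulus of this determinant is thus $|\det X_S|$ times that of the chosen minor, read as one if $K$ is empty. Hence
\[
|\det\Phi'|\ge c\prod_{i\in S\cup K}r_i^{-1}\quad\mbox{on }E .
\]
In the variables $(\beta,\e^{\gamma_1},\ldots,\e^{\gamma_q})$, the level sets of $\Phi$ are level sets of the definable map $\big(r_{S\cup K},(\e^{\gamma_j})_{j\in T}\big)$. Each point of $E$ is isolated in its level set, by the inverse function theorem. By (O2), $\Phi$ takes each value a bounded number of times on $E$. The area formula and (\ref{integrand}) now bound the contribution of $E$ by
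\[
C\int_E\e^{-c\alpha|\Phi|}\,|\det\Phi'|\dd\beta\dd\gamma\le C\int_{\R^{p+q}}\e^{-c\alpha|v|}\dd v\le C\alpha^{-(p+q)}.\qedhere
\]
\end{proof}

\subsection{Proof of theorem \ref{thLS} and its corollary}

\noindent{\bf Degenerate designs.} Let $\gamma^*\ne0$ satisfy (i) and (ii). Adding observations of leverage one to an independent set leaves it independent, so $\{i:w_i\T\gamma^*\ne0\}$ is contained in a basis $S$. Fix $y$ and $\xi$, and choose $\delta>0$ such that $f_\xi\ge1/4$ on $[-\delta,\delta]$. Choose a closed ball $\Omega_0\subset\R^q$ on which $\gamma_1$ is so large that $|(L_Sy)_i|\le\delta\sigma_i/2$ for all $i\notin S$.

Consider the tube $\Omega_0+[0,\infty)\gamma^*$. Moving along $\gamma^*$ leaves $\sigma_i$ unchanged for $i\notin S$. By (ii), it does not increase any $\sigma_j$ for which some $\lambda_{ij}\ne0$. With $t_j=(y_j-x_j\T\beta)/\sigma_j$ for $j\in S$, we have
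\[
y_i-x_i\T\beta=(L_Sy)_i+\sum_{j\in S}\lambda_{ij}\sigma_jt_j\quad(i\notin S),\qquad
\dd\beta=|\det X_S|^{-1}\prod_{j\in S}\sigma_j\dd t_j .
\]
There is therefore a $\delta'\in(0,\delta)$ such that, throughout the tube, $\max_j|t_j|\le\delta'$ implies $|y_i-x_i\T\beta|\le\delta\sigma_i$ for all $i$. The integral of the likelihood over $\beta$ is then at least $c\prod_{i\notin S}\sigma_i^{-1}$, which is bounded away from zero on the tube. The tube has infinite volume, so $M_{GEV}(\xi)=\infty$.

\medskip\noindent{\bf Upper bound.} Now suppose that the design is not degenerate. For $s\in\{-1,1\}^n$, replacing each $(x_i,y_i)$ by $(s_ix_i,s_iy_i)$ preserves this property. Let $I_s$ be the resulting integral in lemma \ref{lemkey}, and let $\mathcal N$ be the set of $y$ that are excluded for at least one $s$. Fix $y\notin\mathcal N$.

If $|\xi|\le\xi_0$, lemma \ref{lemdens}(a) bounds the density of $y_i$ by
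\[
C\sigma_i/r_i^2=Cr_i^{-1}\exp\{-|\log(r_i/\sigma_i)|\},\qquad r_i=\sigma_i+|y_i-x_i\T\beta| .
\]
Splitting the domain according to the signs of the residuals gives $M_{GEV}(\xi)\le C\sum_sI_s(1)\le C$.

If $|\xi|\ge\xi_0$, put $\tau_i=\sigma_i/|\xi|$ and translate $\gamma_1$ so that $\tau_i=\exp(w_i\T\gamma)$. Let
\[
e_i={\rm sign}(\xi)(y_i-x_i\T\beta),\qquad r_i=e_i+\tau_i,\qquad u_i=\log(r_i/\tau_i).
\]
Then $1+\xi(y_i-\mu_i)/\sigma_i=r_i/\tau_i$, so the density of $y_i$ is
\begin{equation}
\alpha\,r_i^{-1}f_0(u_i/\xi),\qquad r_i>0.\label{gumbel}
\end{equation}
Since $f_0(v)=\exp(-v-\e^{-v})\le\e^{-|v|}$, lemma \ref{lemkey}, with every $s_i$ equal to ${\rm sign}(\xi)$, gives $M_{GEV}(\xi)\le\alpha^nI_s(\alpha)\le C\alpha^{n-p-q}$.

\medskip\noindent{\bf Lower bound.} By lemma \ref{lemdens}(b) we may take $|\xi|$ large. The polyhedron $\{\beta:e_i\ge0\mbox{ for all }i\}$ has a vertex. Because $y\notin\mathcal N$, the indices with $e_i=0$ at this vertex form a basis $S$. Use $(e_j)_{j\in S}$ as coordinates for $\beta$. There is a $\delta\in(0,1)$ such that, if $0<e_j<\delta$ for all $j\in S$, then $\delta\le e_i\le1/\delta$ for all $i\notin S$. Restrict the integral to
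\[
\gamma\in|\xi|\,\Omega,\qquad\e^{-|\xi|}<e_j<\delta\quad(j\in S).
\]
On this region $\e^{-2|\xi|}<\tau_i<\e^{-|\xi|}<e_i$ for all $i$. Hence $r_i\le2e_i$ and, for large $|\xi|$, $0<u_i\le3|\xi|$. So (\ref{gumbel}) is at least $c\alpha/e_i$, and
\[
M_{GEV}(\xi)\ge c\,\alpha^n|\xi|^q(|\xi|+\log\delta)^p\ge c|\xi|^{p+q-n}.
\]
This proves the theorem. The corollary follows on integrating against $\dd\xi$, $|\xi|^s\dd\xi$ and a finite measure in turn.\qed

\subsection{Proof of theorem \ref{thL} and its corollary}

If $y=X\beta_0$, the substitution $\beta=\beta_0+\sigma b$ gives
\[
M_{GEV}(\xi)=\int_0^\infty\sigma^{p-n-1}\dd\sigma\int_{\R^p}\prod_if_\xi(-x_i\T b)\dd b=\infty,
\]
since the second factor is positive. From now on $y\notin\col(X)$. Then $n>p$ and $R(\beta):=\max_i|y_i-x_i\T\beta|\ge c(1+|\beta|)$. Also $a_->1$ and $a_+\ge1/n$, so both exceed $\xi_0$.

\medskip\noindent{\bf The range $|\xi|\le\xi_0$.} Lemma \ref{lemdens} gives
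\[
c\le M_{GEV}(\xi)\le C\int_{\R^p}\int_0^\infty\{\sigma+R(\beta)\}^{-(n+1)}\dd\sigma\dd\beta\le C\int_{\R^p}R(\beta)^{-n}\dd\beta<\infty .
\]

\noindent{\bf The range $|\xi|\ge\xi_0$.} We integrate out the scale at a fixed end point, as \cite{NA2016} do for a random sample. Let $b$ be $\beta$ with $\sigma/\xi$ subtracted from its first coordinate. In (\ref{gumbel}) we then have $r_i={\rm sign}(\xi)(y_i-x_i\T b)$, which does not involve $\tau=\sigma/|\xi|$. The substitution $v=\tau^{1/\xi}$ gives
\begin{align*}
M_{GEV}(\xi)&=\alpha^n\int_{\{r>0\}}\prod_ir_i^{-1-1/\xi}\int_0^\infty\tau^{n/\xi-1}\exp\Big(-\tau^{1/\xi}\sum_ir_i^{-1/\xi}\Big)\dd\tau\dd b\\
&=(n-1)!\,\alpha^{n-1}\int_{\{r>0\}}\Big(\prod_ir_i^{-1-1/\xi}\Big)\Big(\sum_ir_i^{-1/\xi}\Big)^{-n}\dd b .
\end{align*}

Let $\xi<0$. As $\max_ir_i=R(b)\ge c$, we have $\sum_ir_i^\alpha\asymp D^\alpha$. Thus $M_{GEV}\asymp\alpha^{n-1}J^-(\alpha)$, with $\kappa=0$ and upper contact sets, and lemma \ref{lempoly} gives the stated order.

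Let $\xi>0$. Then $\sum_ir_i^{-\alpha}\asymp(\min_ir_i)^{-\alpha}$, so $M_{GEV}\asymp\alpha^{n-1}J^+(\alpha)$. It remains to identify $\alpha^+$ and $d^+$. Maximal lower contact sets correspond to vertices of $P$ and have rank $p$. If $k=p$, every lower contact set is therefore independent, so $\alpha^+=0$ and $M_{GEV}\asymp\alpha^{n-p-1}$. Suppose that $k>p$. When $A$ is enlarged, $|A|-\rk A$ does not decrease and $n-|A|$ decreases strictly. So every maximizer of $\lambda^+$ is a maximal set. On maximal sets $\lambda^+(A)=(|A|-p)/(n-|A|)$, which increases with $|A|$. Hence $\alpha^+=1/a_+$ and $d^+=1$, and lemma \ref{lempoly} completes the proof of the theorem.

For the corollary, both priors give positive mass to $[a_+,\infty)$ when $a_+$ is finite, and the uniform prior gives positive mass to $(-\infty,-a_-]$ when $a_-$ is finite. The truncated MDI prior has finite $\Pi$ carried by $[-1,\infty)$, and $a_->1$. Finally, if $y\in\col(X)$ and $n>p$, the whole sample is a dependent contact set. The two statements now follow on integrating.\qed

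\begin{thebibliography}{99}

\bibitem[Castellanos and Cabras(2007)]{CC2007}
Castellanos, M. E. and S. Cabras (2007). A default Bayesian procedure for the generalized Pareto distribution. {\em J. Statist. Plann. Inference} 137, 473--483.

\bibitem[Coles(2001)]{Coles2001}
Coles, S. G. (2001). {\em An Introduction to Statistical Modeling of Extreme Values}. London: Springer.

\bibitem[Davison and Smith(1990)]{DS1990}
Davison, A. C. and R. L. Smith (1990). Models for exceedances over high thresholds (with discussion). {\em J. R. Statist. Soc. B} 52, 393--442.

\bibitem[Fern\'andez and Steel(1999)]{FS1999}
Fern\'andez, C. and M. F. J. Steel (1999). Multivariate Student-$t$ regression models: pitfalls and inference. {\em Biometrika} 86, 153--167.

\bibitem[Hepp(1966)]{Hepp1966}
Hepp, K. (1966). Proof of the Bogoliubov--Parasiuk theorem on renormalization. {\em Comm. Math. Phys.} 2, 301--326.

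\bibitem[Kurdyka et~al.(2000)]{KOS2000}
Kurdyka, K., P. Orro and S. Simon (2000). Semialgebraic Sard theorem for generalized critical values. {\em J. Differential Geom.} 56, 67--92.

\bibitem[Miller(1994)]{Miller1994}
Miller, C. (1994). Expansions of the real field with power functions. {\em Ann. Pure Appl. Logic} 68, 79--94.

\bibitem[Moins et~al.(2023)]{Moins2023}
Moins, T., J. Arbel, S. Girard and A. Dutfoy (2023). Reparameterization of extreme value framework for improved Bayesian workflow. arXiv:2210.05224.

\bibitem[Northrop and Attalides(2016)]{NA2016}
Northrop, P. J. and N. Attalides (2016). Posterior propriety in Bayesian extreme value analyses using reference priors. {\em Statist. Sinica} 26, 721--743. arXiv:1505.04983.

\bibitem[Pickands(1994)]{Pickands1994}
Pickands, J. (1994). Bayes quantile estimation and threshold selection for the generalized Pareto family. In J. Galambos, J. Lechner and E. Simiu (Eds.), {\em Extreme Value Theory and Applications}, pp. 123--138. Springer.

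\bibitem[Roy and Dey(2014)]{RD2014}
Roy, V. and D. K. Dey (2014). Propriety of posterior distributions arising in categorical and survival models under generalized extreme value distribution. {\em Statist. Sinica} 24, 699--722.

\bibitem[van den Dries(1998)]{vdD1998}
van den Dries, L. (1998). {\em Tame Topology and O-minimal Structures}. Cambridge University Press.

\bibitem[Zhang and Shaby(2021)]{ZS2021}
Zhang, L. and B. A. Shaby (2021). Asymptotic posterior normality of the generalized extreme value distribution. arXiv:2103.05747.

\bibitem[Zhang and Shaby(2023)]{ZS2023}
Zhang, L. and B. A. Shaby (2023). Reference priors for the generalized extreme value distribution. {\em Statist. Sinica} 33, 2185--2208.

\end{thebibliography}
\end{document}
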